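\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\OO}{\mathcal O}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{\LARGE\bf A Short Proof of the Price of Anarchy Linear Program
for Arbitrary Information Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study resource allocation games with a positive welfare basis function in
which each agent sees only some of the other agents. Singh, Wesley and Brown
showed that the Price of Anarchy (PoA) of pure Nash equilibria is the reciprocal
of the value of a linear program (LP) if every agent assigns positive utility to
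being the only visible user of a valuable resource, and is zero otherwise. We
give a short, self-contained proof of their theorem for every information
network and every utility generating mechanism. The LP imposes one equilibrium
inequality per class of agents, and the difficulty is to recover one inequality
per agent. We do so in a game where the agents of a class are interchangeable.
The cyclic construction and the potential functions of the original proof are
then unnecessary. We also give short derivations of the dual LP, the LP for
optimal utility design, and their versions for blind agents.
\end{abstract}

\section{Introduction}
Teams of robots, sensors and vehicles often have to divide tasks among themselves
without a central controller. A designer can give each agent a local utility
function and let the team settle at an equilibrium of the induced game. The
quality of the design is measured by the Price of Anarchy (PoA) \cite{KP}, the
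smallest possible ratio of equilibrium welfare to optimal welfare.

When all agents see one another, optimal utilities are known for covering games
\cite{Gairing}, and \cite{PCM} computes and optimizes the PoA of general resource
allocation games by linear programs (LPs). Communication is often limited,
however; see \cite{GBM} for bounds in that setting. Singh, Wesley and Brown
\cite{SWB} extend the LPs of \cite{PCM} to every information network. Their main
result, Theorem~\ref{thm:primal} below, gives the exact PoA of any mechanism.

The proof in \cite{SWB} takes from \cite{PCM} a reduction to two-action games, the
positivity of equilibrium welfare, and a normalization. It then relaxes the
equilibrium conditions by summing them over each class of similar agents. Most of
the work goes into showing that the relaxation is exact. For this, resources are
grouped into blocks, the blocks are placed on a circle for each class, and the
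agents receive arcs defined by modular arithmetic. A potential function is
introduced for each class and evaluated before and after a deviation
\cite[Lemmas 1 and 2]{SWB}. The later paper \cite{SB} restates the
characterization as its Theorem~6. We have not examined its appendix, so our
comparison of proofs is with \cite{SWB}.

In this work, exactness follows from one observation: \emph{numbers that are equal
and have a nonnegative sum are nonnegative}. We take one resource for each pair of
sets of agents, and divide each LP variable equally among the resources it
describes. Agents of the same class then lose the same amount by deviating, and
the LP says that their total loss is nonnegative. We never compute an agent's
utility in this game or count the resources it holds.

Our contributions are (i) a proof of the main theorem of \cite{SWB}, at full
strength, that uses no earlier result on games and no LP duality; and (ii) short
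deductions of the other three theorems of \cite{SWB}, using only standard facts
about LPs.

Several ingredients are borrowed. The classification of resources by type and
the identities \eqref{eq:id} come from \cite{PCM,SWB}. Resources indexed by pairs
of sets of players form the representative congestion model of Bil\`o
\cite{Bilo}, who uses it with an exponentially large LP that has one equilibrium
constraint per player. Symmetry also underlies the circles of \cite{PCM,SWB}, and
\cite{FPPM} repeats such circles over all orderings of the players to treat
coalitions. What we add is the use of Bil\`o's model, with values constant on
types, to prove that the class-based LP is exact.

\section{Problem Description}
We use the model of \cite{SWB} and write $[p]=\{1,\dots,p\}$. The agents are
$N=[n]$. Each resource $r$ in a finite set $\R$ has a value $v_r\ge0$, and agent
$i$ chooses an action $s_i$ from a nonempty family $\A_i\subseteq2^{\R}$. If
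$|s|_r$ agents use $r$ in the profile $s$, the welfare is
\[
W(s)=\sum_{r\in\R}v_r\,w(|s|_r),
\]
where the basis function satisfies $w(0)=0$ and $w(m)>0$ for $m\in[n]$.

\subsection{Information Graph and Classes}
The agents are partitioned into classes $\C_1,\dots,\C_k$ of sizes
$\kappa_j\ge1$. The members of $\C_j$ observe the set
\[
\N_j=\bigcup_{l\in\OO_j}\C_l,\qquad\text{where } j\in\OO_j\subseteq[k].
\]
Singleton classes are allowed, so every information graph in which agents observe
themselves has such a description $(\C,\N)$.

\subsection{Local Utility Functions and Resulting Class of Games}
A utility generating mechanism $f=(f_1,\dots,f_k)$ consists of arbitrary
functions $f_j:[|\N_j|]\to\mathbb R$. Let $|s|_r^{\N_j}$ count the users of $r$
that lie in $\N_j$. The utility of $i\in\C_j$ is
\[
U_i(s)=\sum_{r\in s_i}v_r\,f_j\big(|s|_r^{\N_j}\big).
\]
A profile $e$ is a pure Nash equilibrium (NE) if $U_i(e)\ge U_i(s_i,e_{-i})$ for
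all $i\in N$ and $s_i\in\A_i$. For fixed $w$, $f$ and $(\C,\N)$, let $\mathcal G$
contain the games obtained from all choices of resources, values and action sets
with $\max_sW(s)>0$.

\subsection{Price of Anarchy for Network $(\C,\N)$}
Suppressing $w$ and the network from the notation, define
\[
\PoA(f)=\inf_{G\in\mathcal G}\ \frac{\min_{e\in \mathrm{NE}(G)}W(e)}{\max_sW(s)}.
\]
As in \cite{SWB,SB}, games with no pure NE do not contribute to the infimum. The
design problem is to maximize $\PoA(f)$ over $f$.

\section{Linear Program for Price of Anarchy}
A \emph{type} is a nonzero tuple $t=((a_j,x_j,b_j))_{j\in[k]}$ of nonnegative
integers with $a_j+x_j+b_j\le\kappa_j$ for all $j$. Let $\I$ be the set of types,
and put
\begin{gather*}
A_t=\sum_{j\in[k]}(a_j+x_j),\qquad B_t=\sum_{j\in[k]}(b_j+x_j),\\
A_{t,j}=\sum_{l\in\OO_j}(a_l+x_l),\\
g_j(t)=a_jf_j(A_{t,j})-b_jf_j(A_{t,j}+1).
\end{gather*}
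We set $f_j(0)=f_j(|\N_j|+1)=0$. These two values occur in $g_j$ only with
coefficient zero. For $\theta\in\mathbb R^{\I}$, define the linear forms
\begin{gather*}
P(\theta)=\sum_{t\in\I}w(A_t)\theta(t),\qquad
Q(\theta)=\sum_{t\in\I}w(B_t)\theta(t),\\
D_j(\theta)=\sum_{t\in\I}g_j(t)\theta(t).
\end{gather*}
The main result is the following (proof in Appendix).

\begin{theorem}[Primal LP; {\cite[Theorem 1]{SWB}}]\label{thm:primal}
Fix a network $(\C,\N)$, a basis function $w$ and a mechanism $f$.

(i) If $f_j(1)\le0$ for some $j$, then $\PoA(f)=0$.

(ii) If $f_j(1)>0$ for every $j$, then the LP
\begin{equation}\label{eq:primal}
\begin{aligned}
W^*=\max_{\theta\ge0}\ &Q(\theta)\quad\text{subject to}\\
&P(\theta)=1,\quad D_j(\theta)\ge0\ \ (j\in[k])
\end{aligned}
\end{equation}
has a finite, attained optimum, and $\PoA(f)=1/W^*$.
\end{theorem}

The proof has two by-products. The first removes the need for the exponentially
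many resources in our worst-case game. The second applies to games with no pure
NE, a case left aside in \cite[Remark 1]{SWB}. It is the usual extension argument
of \cite{Roughgarden}, carried out for full information in \cite{CPM}. Recall that
a distribution over profiles $s$ is a \emph{coarse correlated equilibrium} if
$\mathbb E\,U_i(s)\ge\mathbb E\,U_i(s_i',s_{-i})$ for all $i$ and $s_i'\in\A_i$.

\begin{corollary}\label{cor}
Suppose $f_j(1)>0$ for every $j$.

(i) The ratio $1/W^*$ is attained by a game with at most $n+1$ resources.

(ii) Every coarse correlated equilibrium of a game in $\mathcal G$ has expected
welfare at least $\max_sW(s)/W^*$.
\end{corollary}

\subsection{Dual Linear Program}
Let $\I_\R$ consist of the types in which every class $j$ satisfies
$a_jx_jb_j=0$ or $a_j+x_j+b_j=\kappa_j$. Only these types are needed in the dual
(proof in Appendix).

\begin{theorem}[Dual LP; {\cite[Theorem 2]{SWB}}]\label{thm:dual}
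If $f_j(1)\le0$ for some $j$, then $\PoA(f)=0$. Otherwise $\PoA(f)=1/V^*$, where
$V^*$ is the minimum of $\mu$ over $\mu\in\mathbb R$ and
$\lambda_1,\dots,\lambda_k\ge0$ subject to
\begin{equation}\label{eq:dual}
w(B_t)+\sum_{j\in[k]}\lambda_jg_j(t)\le\mu\,w(A_t),\qquad t\in\I_\R .
\end{equation}
\end{theorem}

\section{Optimal Price of Anarchy}
Each $g_j(t)$ is linear in $f_j$, so the multiplier $\lambda_j$ can be absorbed
into the mechanism (proof in Appendix).

\begin{theorem}[Optimal design; {\cite[Theorem 3]{SWB}}]\label{thm:opt}
For any network and basis function, the LP that minimizes $\mu$ over $(f,\mu)$
subject to
\begin{equation}\label{eq:opt}
w(B_t)+\sum_{j\in[k]}g_j(t)\le\mu\,w(A_t),\qquad t\in\I_\R,
\end{equation}
has an optimal solution. Any such solution $(f^{opt},\mu^{opt})$ satisfies
$\PoA(f^{opt})=\max_f\PoA(f)=1/\mu^{opt}$.
\end{theorem}

\section{A Network with Blind Agents}
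Suppose that $\kappa$ agents observe only themselves and use the value
$f_{bl}(1)$, while the others observe everyone and use $f_{nbl}:[n]\to\mathbb R$.
Form $\I_\R$ with two classes, $\C_1$ for the blind agents and $\C_2$ for the rest.
The blind agents do not observe one another, so $\C_1$ is not a class in the
sense of Section~II, and \cite{SWB} adapts its construction to this case. Our
proof, in the Appendix, is a substitution in Theorem~\ref{thm:dual}.

\begin{theorem}[Blind agents; {\cite[Theorem 4]{SWB}}]\label{thm:blind}
Let $0<\kappa<n$.

(i) If $f_{bl}(1)\le0$ or $f_{nbl}(1)\le0$, the PoA is zero.

(ii) Otherwise it is $1/V^*$, where $V^*$ is the minimum of $\mu$ over
$\mu\in\mathbb R$ and $\lambda_1,\lambda_2\ge0$ subject to, for all $t\in\I_\R$,
\begin{multline}\label{eq:blind}
w(B_t)+\lambda_1(a_1-b_1)\\
+\lambda_2\big[a_2f_{nbl}(A_t)-b_2f_{nbl}(A_t+1)\big]\le\mu\,w(A_t).
\end{multline}

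(iii) Set $\lambda_2=1$ in \eqref{eq:blind} and minimize $\mu$ over
$\lambda_1\ge0$, $f_{nbl}$ and $\mu$. The minimum $\mu^{opt}$ is attained. Any
minimizing $f_{nbl}$, with any $f_{bl}(1)>0$, is optimal and has PoA
$1/\mu^{opt}$.

For $\kappa\in\{0,n\}$, the same holds after deleting the empty class, its term
and its sign condition.
\end{theorem}

\section{An Example}
Take a single class of two agents, with $w(1)=w(2)=1$, $f_1(1)=1$ and $f_1(2)=0$.
The vector with $\theta(1,0,1)=\theta(0,0,1)=1$ and no other nonzero entry has
$P=1$, $Q=2$ and $D_1=0$. It is optimal, since $\lambda_1=1$ and $\mu=2$ satisfy
\eqref{eq:dual}.

Write $(S,T)$ for a resource used by the agents in $S$ at the intended equilibrium
and by those in $T$ at the intended optimum. The two resources $(\{1\},\{2\})$ and
$(\emptyset,\{2\})$, each of value $1$, have the right types. However, the agents
lose $1$ and $-1$ by deviating, so this does not give an equilibrium. Our
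construction also includes $(\{2\},\{1\})$ and $(\emptyset,\{1\})$, and gives all
four resources value $1/2$. Both welfares are unchanged, and both losses become
zero.

\section{Conclusions}
The LP of \cite{SWB} is exact because the agents of a class can be made
interchangeable without changing the total value of any resource type. This
gives a short proof of the formula for the pure PoA on every information network.
The dual, optimal design and blind-agent results then follow in a few lines each.

\section*{APPENDIX}

\section*{Proof of Theorem \ref{thm:primal}}
For part (i), take one resource of value $1$. Let one agent of $\C_j$ choose
between using it and using nothing, and give every other agent only the empty
action. Since $f_j(1)\le0$, the empty profile is a NE. Its welfare is $0$, while
the optimum is $w(1)>0$.

For part (ii), let $K=\{\theta\ge0: D_j(\theta)\ge0\text{ for all }j\}$.

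\medskip\noindent\textbf{Step 1: The LP has an optimum.}
If $\theta\in K$ and $P(\theta)=0$, then $\theta$ is supported on types with
$A_t=0$. Each such type has $\sum_jg_j(t)=-\sum_jb_jf_j(1)<0$, so
$\sum_jD_j(\theta)\ge0$ forces $\theta=0$. Thus $P>0$ on $K\setminus\{0\}$, and the
scale-invariant ratio $Q/P$ is continuous there. The compact set
$\{\theta\in K:\sum_t\theta(t)=1\}$ contains the unit vector of the type whose only
nonzero entry is $x_1=1$, where $Q/P=1$. Maximizing over this set and rescaling to
$P=1$ shows that \eqref{eq:primal} has an optimal solution, with
\begin{equation}\label{eq:ratio}
W^*=\max_{\theta\in K\setminus\{0\}}\frac{Q(\theta)}{P(\theta)}\in[1,\infty).
\end{equation}

\noindent\textbf{Step 2: $\PoA(f)\ge1/W^*$.}
Define the type of a pair $(S,T)\ne(\emptyset,\emptyset)$ of subsets of $N$ by
letting $a_j$, $x_j$ and $b_j$ count the members of $\C_j$ in $S\setminus T$,
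$S\cap T$ and $T\setminus S$, respectively. If this type is $t$, then $|S|=A_t$,
$|T|=B_t$ and $|S\cap\N_j|=A_{t,j}$.

Consider any two profiles $e,o$ of a game, and ignore resources used in neither.
Let $t(r)$ be the type of the pair $(\{i:r\in e_i\},\{i:r\in o_i\})$, and let
$\theta(t)$ be the total value of the resources of type $t$. Write
$\Delta_i=U_i(e)-U_i(o_i,e_{-i})$. When $i\in\C_j$ switches to $o_i$, the resources
it keeps contribute as before, and each resource it joins gains one observed user.
Hence
\begin{multline}\label{eq:delta}
\Delta_i=\sum_{r\in e_i\setminus o_i}v_rf_j(A_{t(r),j})\\
-\sum_{r\in o_i\setminus e_i}v_rf_j(A_{t(r),j}+1).
\end{multline}
As $i$ ranges over $\C_j$, a resource of type $t$ appears $a_j$ times in the first
sum and $b_j$ times in the second. Therefore
\begin{equation}\label{eq:id}
\begin{gathered}
W(e)=P(\theta),\qquad W(o)=Q(\theta),\\
\sum_{i\in\C_j}\Delta_i=D_j(\theta)\quad(j\in[k]).
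\end{gathered}
\end{equation}
If $e$ is a NE of a game in $\mathcal G$ and $o$ is optimal, then all
$\Delta_i\ge0$ and $W(o)>0$. So $\theta\in K\setminus\{0\}$, and \eqref{eq:ratio}
gives $W(o)\le W^*\,W(e)$.

\medskip\noindent\textbf{Step 3: $\PoA(f)\le1/W^*$.}
Let $\theta$ be optimal in \eqref{eq:primal}. Take as resources all pairs
$(S,T)\ne(\emptyset,\emptyset)$ of subsets of $N$, and give agent $i$ the actions
\[
e_i=\{(S,T):i\in S\},\qquad o_i=\{(S,T):i\in T\}.
\]
The type of the resource $(S,T)$ is then the type of the pair $(S,T)$. Every
$t\in\I$ occurs, because $a_j+x_j+b_j\le\kappa_j$. Divide $\theta(t)$ equally among
the resources of type $t$ to define their values. Then \eqref{eq:id} holds for this
$\theta$, so $W(e)=1$ and $W(o)=W^*$. In particular, the game is in $\mathcal G$.

Let $i,i'\in\C_j$. Exchanging $i$ and $i'$ inside every pair $(S,T)$ permutes the
resources. This permutation preserves types, hence values, and carries $e_i$ to
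$e_{i'}$ and $o_i$ to $o_{i'}$. By \eqref{eq:delta}, $\Delta_i=\Delta_{i'}$. So
\eqref{eq:id} gives
\[
\Delta_i=D_j(\theta)/\kappa_j\ge0\qquad\text{for every }i\in\C_j .
\]
Since $o_i$ is the only alternative of agent $i$, the profile $e$ is a NE, and
$\PoA(f)\le W(e)/W(o)=1/W^*$. \eop

\medskip
The remaining proofs use three textbook facts \cite{BT}. A feasible LP whose
objective is bounded in the direction of optimization attains its optimum. Its
dual then attains the same value. If such an LP has nonnegative variables and $m$
equations as its only other constraints, some optimal solution has at most $m$
nonzero entries.

\section*{Proof of Corollary \ref{cor}}
For (i), keep the resources and actions of Step~3 and regard the values $v\ge0$ as
variables. Maximize $W(o)$ subject to $W(e)=1$ and $\Delta_i\ge0$ for all $i$. By
Steps 2 and 3, this LP has value $W^*$. With slack variables it has $n+1$
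equations, so some optimal $v$ has at most $n+1$ nonzero entries. Delete the
resources of value zero.

For (ii), fix an optimal profile $o$. Let $\bar\theta$ be the expectation of the
vector that Step~2 assigns to $(s,o)$, where $s$ is drawn from the equilibrium.
Taking expectations in \eqref{eq:id} gives $\bar\theta\in K$,
$P(\bar\theta)=\mathbb E\,W(s)$ and $Q(\bar\theta)=W(o)>0$. Now apply
\eqref{eq:ratio}. \eop

\section*{Proof of Theorem \ref{thm:dual}}
The dual of \eqref{eq:primal} is the stated LP with $\I$ in place of $\I_\R$. By
Theorem~\ref{thm:primal} and duality, it suffices to show that, for fixed
$\lambda$ and $\mu$, the function
\[
h(t)=w(B_t)+\sum_l\lambda_lg_l(t)-\mu\,w(A_t)
\]
attains its maximum over $\I$ on $\I_\R$. Choose a maximizer $t$ with $\sum_jx_j$ as
large as possible. If $t\notin\I_\R$, some class has $a_j,x_j,b_j\ge1$ and
$a_j+x_j+b_j<\kappa_j$. Replacing its triple by $(a_j\mp1,\,x_j\pm1,\,b_j\mp1)$
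gives two types $t^\pm\in\I$, and changes none of $A_t$, $B_t$ and $A_{t,l}$. Hence
$h(t)=\frac12(h(t^+)+h(t^-))$. So $t^+$ is also a maximizer, contrary to the choice
of $t$. \eop

\section*{Proof of Theorem \ref{thm:opt}}
Let $(f,\mu)$ satisfy \eqref{eq:opt}. The type whose only nonzero entry is $b_j=1$
gives $f_j(1)\ge w(1)>0$, and the type whose only nonzero entry is $x_1=1$ gives
$\mu\ge1$. Theorem~\ref{thm:dual}, with all $\lambda_j=1$, then gives
$\PoA(f)\ge1/\mu$.

Conversely, let $f$ have positive PoA, as $f\equiv1$ does. If $(\lambda,V^*)$ is
optimal in \eqref{eq:dual}, then the mechanism $(\lambda_jf_j)_j$ satisfies
\eqref{eq:opt} with $\mu=V^*=1/\PoA(f)$. Thus the LP is feasible and bounded below,
and its optimum satisfies
\[
\PoA(f)\le1/\mu^{opt}\le\PoA(f^{opt})\qquad\text{for every }f .
\]
Taking $f=f^{opt}$ gives equality. \eop

\section*{Proof of Theorem \ref{thm:blind}}
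Put $c=f_{bl}(1)$. A blind agent has utility $c\sum_{r\in s_i}v_r$. This is also the
utility of an agent that observes everyone and uses the constant mechanism $c$
(called communication-denied in \cite{SB}). The games are therefore exactly those
of the two-class network with $\OO_1=\OO_2=\{1,2\}$, $f_1\equiv c$ on $[n]$, and
$f_2=f_{nbl}$. Here $A_{t,2}=A_t$ and $g_1(t)=c(a_1-b_1)$. Parts (i) and (ii) follow
from Theorem~\ref{thm:dual}, after absorbing $c>0$ into $\lambda_1$.

For (iii), the two types used in the previous proof show that a feasible point has
$f_{nbl}(1)\ge w(1)$ and $\mu\ge1$. By (ii), its PoA is at least $1/\mu$ for every
$c>0$. Conversely, for any design with positive PoA, an optimal solution in (ii)
yields the feasible point $(\lambda_1,\lambda_2f_{nbl},V^*)$. The conclusion
follows as in Theorem~\ref{thm:opt}. If $\kappa\in\{0,n\}$, the same argument
applies with one class. \eop

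\end{document}
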